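# THE OPTIMAL SUPERRESOLUTION EXPONENT OF $k$ MOMENTS AT TYPICAL ATOMIC MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A probability measure with $l$ atoms in a compact set $U\subset\mathbb R^m$ with nonempty interior is observed through $k\ge l$ generalized moments, with an error $\epsilon$. We ask how small the Prokhorov radius of the set of compatible probability measures can be when the $k$ continuous moment functions are chosen freely. Put $n=\lfloor k/l\rfloor-1$. For every choice and almost every position of the atoms, the radius is at least $\epsilon^{n/(n+2m)+o(1)}$. A single continuous system attains this exponent at almost every position if $n\ge\min(m,2)$, and outside a set of arbitrarily small measure if $n=1<m$. Thus the classical exponent $1/3$ is optimal exactly when $l(m+1)\le k<l(m+2)$. The lower bound rests on a count of the well separated faces of a polytope, whose exponent is sharp.

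## 1. Introduction.

Let $U$ be a compact subset of $\mathbb R^m$ with nonempty interior, and let $\Phi:U\to\mathbb R^k$ be continuous. An unknown measure $\sigma$ in the set $\mathbb P(U)$ of probability measures on $U$ is observed through its moment $c=\int\Phi\,d\sigma$, up to an error of size $\epsilon$. The measures compatible with $c$, and their largest Prokhorov distance $\pi$ from $\sigma$, are

$$\mathcal S(c,\epsilon):=\Big\{\mu\in\mathbb P(U):\Big\|\int\Phi\,d\mu-c\Big\|\le\epsilon\Big\},\qquad \pi_\epsilon:=\sup_{\mu\in\mathcal S(c,\epsilon)}\pi(\mu,\sigma).$$

Superresolution means that the Prokhorov radius $\pi_\epsilon$ tends to $0$ with $\epsilon$. We consider

$$\sigma=p_1\delta_{x_1}+\cdots+p_l\delta_{x_l},\qquad p_j>0,\tag{1}$$

with distinct atoms, and call $x=(x_1,\dots,x_l)$ the *configuration* of $\sigma$.

Doukhan and Gamboa [7], extending a computation of Anastassiou [1], proved that $\pi_\epsilon$ has exact order $\epsilon^{1/3}$ for nondegenerate $C^2$ pointwise T-systems, as soon as one atom is interior to $U$. They also allow $\Phi$ to be only $\omega$-Hölderian, and their lower bound then drops to $\epsilon^{1/(1+\omega)}$. This leaves room for a rough system to resolve better than every smooth one, and suggests the following question. *If only the number $k$ of moments is prescribed, what is the best possible rate?* Since $\Phi$ has to be chosen before $\sigma$ is known, we require the rate to hold on a set of configurations of positive measure.

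Our main result (Theorem 3.5 and Corollary 4.2) is that, for $k\ge l$, the best exponent is

$$\gamma:=\frac{n}{n+2m},\qquad\text{where } n:=\Big\lfloor\frac kl\Big\rfloor-1.\tag{2}$$

More precisely:

1) For every continuous $\Phi$, almost every configuration and all weights, $\pi_\epsilon\ge\epsilon^{\gamma+o(1)}$ as $\epsilon\to0$.

2) If $n\ge\min(m,2)$, there is a continuous $\Phi$ with $\pi_\epsilon=\epsilon^{\gamma+o(1)}$ for almost every configuration and all weights. If $n=1<m$, the same can be achieved outside a set of configurations of arbitrarily small measure.

For $n=0$, statement 1) excludes any power rate. The $o(1)$ terms may depend on $\sigma$. The same statements hold for the Wasserstein distance $W_q$, $1\le q<\infty$, with the exponent

$$\gamma_q:=\min\Big(\frac1q,\frac n{2m}\Big).$$

The exponent (2) tends to $1$ as $k$ grows, whereas additional smooth moments never improve on $1/3$. It also grows by steps. For two atoms on an interval, it equals $1/3$ with four or five moments, $1/2$ with six or seven, and $3/5$ with eight or nine. The main difficulty is to prove this integer part. One could imagine a system in which a spare moment serves one atom at some scales and another atom at other scales. We show that no such sharing improves the exponent.

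Later stability results for superresolution treat prescribed classes of systems, such as Lipschitz T-systems and their tensor products [9], [10], algebraic moments [11] and trigonometric moments [12]. Neighborly embeddings [14], and their generic variant [16], involve a free choice of $\Phi$ but no noise. To our knowledge, the optimal exponent for a given number of moments has not been determined before.

On the geometric side, we prove that $N$ points of the unit ball of $\mathbb R^k$ span at most $\eta^{-n/2-o(1)}N^{l-1}$ faces with $l$ vertices that are exposed with margin $\eta$ (Corollary 2.5). For $l=1$ this is the classical exponent $(k-1)/2$ of polytopal approximation [6], [8]; see [2], [3] for the theory of cap coverings. For general $l$, the closest bounds we know are the packing bounds of [5] and [20]. They assume that every $l$-subset can be cut off by a hyperplane with margin $\eta$, and in fixed dimension they bound $N$ by roughly $\eta^{-k/l}$. For faces we obtain the exact exponent $n/2$, and we need only a positive proportion of the $l$-subsets.

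Section 2 contains the notation and the count of exposed configurations. In Section 3 we construct the optimal systems, by composing a polynomial system with a map that expands small distances. In Section 4 we deduce the lower bound from the count.

## 2. Exposed configurations.

### 2.1. *Assumptions and notations*

Throughout, $P$ is the normalized Lebesgue measure on $U$, and the measure of a set of configurations is taken with respect to $P^l$. We assume $k\ge l$ and define $n$ by (2). Hence

$$l(n+1)\le k,\qquad k+1\le D:=l(n+2).$$

A $(1,\Phi)$-polynomial is a function $\alpha_0+\langle\alpha,\Phi\rangle$. The distance $\pi(\mu,\nu)$, which is symmetric, is the infimum of the $r>0$ such that $\mu(A)\le\nu(A^r)+r$ for all closed $A$, where $A^r$ is the open $r$-neighborhood of $A$. We write $w_{q,\epsilon}$ for the radius defined like $\pi_\epsilon$, with $W_q$ in place of $\pi$. The constants $C$ may change from line to line.

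### 2.2. *Two covering lemmas*

The first lemma is a form of the known bounds on the number of Macbeath regions of a convex body [2], [3]. We give a short proof of the version we need.

We use the existence of self-concordant barriers ([17], Theorems 2.1.1 and 2.5.1 and Proposition 2.3.2). On every bounded open convex set $\Omega\subset\mathbb R^d$ there is a $C^3$ function $u$ with positive definite Hessian such that, writing $\|h\|_z^2=D^2u(z)(h,h)$:

(B1) If $z\in\Omega$ and $\|h\|_z=t<1$, then $z+h\in\Omega$ and $(1-t)\|\cdot\|_z\le\|\cdot\|_{z+h}\le(1-t)^{-1}\|\cdot\|_z$.

(B2) For $z,z'\in\Omega$, $\langle\nabla u(z),z'-z\rangle\le\vartheta$, where $\vartheta$ depends only on $d$.

LEMMA 2.1. *Let $B$ be a compact convex set of diameter at most $R$ in a Euclidean space of dimension $d\le n+1$, and let $0<\lambda\le1/2$. Then $B$ is the union of at most $C(n,R)\lambda^{-n/2}\log(1/\lambda)$ sets, on each of which*

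$$\sup(\varphi+\lambda)\le3\inf(\varphi+\lambda)$$

*for every $1$-Lipschitz affine function $\varphi$ that is nonnegative on $B$.*

PROOF OF LEMMA 2.1. We may assume $d\ge1$ and $B\neq\emptyset$. Let $u$ be a barrier on the open $\lambda$-neighborhood $\Omega$ of $B$, and set $\mathcal E(z,t)=\{z+h:\|h\|_z\le t\}$. By (B1), the values on $\mathcal E(z,1/2)$ of an affine function nonnegative on $\Omega$ lie between $1/2$ and $3/2$ times its value at $z$. This applies to $\varphi+\lambda$. It also applies to $\rho=\operatorname{dist}(\cdot,\partial\Omega)$, which is an infimum of such functions.

Consider points $z_i\in B$ for which the ellipsoids $\mathcal E(z_i,1/8)$ are disjoint. They satisfy $\lambda\le\rho(z_i)\le R+1$. For $t\ge\lambda$, let $N_t$ be the number of those with $t\le\rho(z_i)<2t$. The corresponding ellipsoids lie in the shell $\Omega_t=\{z\in\Omega:t/2\le\rho(z)\le3t\}$, which has volume at most $Ct$. On $\Omega_t$, (B2) gives $\|\nabla u\|\le2\vartheta/t$.

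By (B1), the integral of $(\det D^2u)^{1/2}$ over each ellipsoid is at least $C^{-1}$. Since $\nabla u$ is injective, the Cauchy–Schwarz inequality gives

$$C^{-1}N_t\le\int_{\Omega_t}(\det D^2u)^{1/2}\le\big(\operatorname{vol}\Omega_t\cdot\operatorname{vol}\nabla u(\Omega_t)\big)^{1/2}\le Ct^{(1-d)/2}\le C\lambda^{-n/2}.$$

Summing over $t=\lambda,2\lambda,4\lambda,\dots$ bounds the number of points by $C\lambda^{-n/2}\log(1/\lambda)$.

Now take a maximal such family. For $z\in B$, the ellipsoid $\mathcal E(z,1/8)$ meets some $\mathcal E(z_i,1/8)$. Two applications of (B1) give $\|z-z_i\|_{z_i}\le\frac18+\frac18(\frac87)^2<\frac12$. The sets $B\cap\mathcal E(z_i,1/2)$ therefore form the required covering. ∎

Let now $Y$ be a finite set and $V$ a linear subspace of $\mathbb R^Y$ with $\dim V\le D$. By John's theorem [13], we may fix a Euclidean norm on $V$ with $\|g\|_\infty\le|g|\le\sqrt D\,\|g\|_\infty$. On $V_1:=\{g\in V:0\le g\le1\}$ we use Thompson's metric [19] between $g+\lambda$ and $g'+\lambda$:

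$$\Delta_\lambda(g,g'):=\max_{y\in Y}\Big|\log\frac{g(y)+\lambda}{g'(y)+\lambda}\Big|.$$

Call a set $A$ *admissible* if it is compact and convex, and $0\in A\subset V_1$. John's theorem, applied in the span of $A$, provides a point $z_A$ and a centered ellipsoid $\mathcal E_A$ with

$$z_A+\mathcal E_A\subset A\subset z_A+D\mathcal E_A.$$

It follows that

$$A\subset2D\,\mathcal E_A,\qquad g\le(D+1)z_A\quad\text{for all }g\in A.\tag{3}$$

The inclusion holds because $0\in A$. The inequality holds because $z_A-(g-z_A)/D$ belongs to $A$ and is thus nonnegative. Let $a(A,t)$ denote the number of semi-axes of $\mathcal E_A$ longer than $t$.

LEMMA 2.2. *Let $0<\kappa\le1$ and $0<\lambda\le\kappa/(4D)$.*

*a) A subset of $V_1$ of $\Delta_\lambda$-diameter at most $R$ contains at most $C(D,R)$ points at mutual distances at least $1$.*

*b) Let $A'$ be admissible. The centers $z_A$ of all admissible sets $A\subset A'$ such that*

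$$a(A,\kappa)\ge a(A',\lambda)-n-1$$

*can be covered by $C\kappa^{-D}\lambda^{-n/2}\log(1/\lambda)$ sets of $\Delta_\lambda$-diameter at most $C$. Here $C$ depends only on $D$ and $n$.*

PROOF OF LEMMA 2.2. a) Fix a point $g_0$ of the set, and use the norm $\max_y|h(y)|/(g_0(y)+\lambda)$ on $V$. In this norm the points lie within $e^R$ of $g_0$, and their mutual distances are at least $(e-1)e^{-R}$. A comparison of volumes concludes.

b) Put $b=a(A',\lambda)$ and $a=\max(b-n-1,0)$. Let $H$ be the span of the $b$ longest axes of $\mathcal E_{A'}$, and $\Pi$ the orthogonal projection onto $H$. By (3),

$$|g-\Pi g|\le2D\lambda\qquad(g\in A').\tag{4}$$

Fix an orthonormal basis of $H$. For a set $I$ of indices, let $\Pi_Ig$ be the corresponding coordinates of $\Pi g$.

Consider one of the centers $z=z_A$. There is a subspace $T$ of dimension $a$ such that $z+v\in A$ whenever $v\in T$ and $|v|\le\kappa$. Applying (4) to $z\pm v$ with $|v|=\kappa$ shows that $|\Pi v|\ge|v|/2$ on $T$. By the Cauchy–Binet formula, there is a set $I$ of $a$ indices such that $\Pi_I:T\to\mathbb R^I$ has determinant at least $4^{-D}$ in absolute value. Its singular values are at most $1$, so all of them are at least $4^{-D}$.

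We may therefore choose $v\in T$ with $|v|\le\kappa/2$ such that $z^*=z+v$ satisfies

$$\Pi_Iz^*\in\frac{4^{-D}\kappa}{D}\,\mathbb Z^I.$$

(If $a=0$, take $I=\emptyset$ and $v=0$.) We have $z^*\in A'$. Since $z\pm2v\ge0$, we also have $\Delta_\lambda(z,z^*)\le\log2$.

The pair $(I,\Pi_Iz^*)$ takes at most $C\kappa^{-D}$ values. Fix one of them, say $(I,\xi)$. Then $\Pi z^*$ belongs to

$$B=\{w\in\Pi A':\Pi_Iw=\xi\}.$$

This set has diameter at most $2\sqrt D$ and lies in an affine space of dimension $b-a\le n+1$. For $y\in Y$, the affine function $\varphi_y(w)=w(y)+2D\lambda$ is $1$-Lipschitz. By (4), it is nonnegative on $B$, and

$$g(y)+\lambda\le\varphi_y(\Pi g)+\lambda\le(4D+1)(g(y)+\lambda)\qquad(g\in A').$$

Apply Lemma 2.1 to $B$. The centers $z$ for which $\Pi z^*$ lies in a given piece form a set of $\Delta_\lambda$-diameter at most $\log(12(4D+1))$. ∎

### 2.3. *The counting theorem*

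Suppose that $Y$ is the disjoint union of $Y_1,\dots,Y_l$.

DEFINITION 2.3. Let $\eta=(\eta_1,\dots,\eta_l)$ have positive entries. A tuple $x\in Y_1\times\cdots\times Y_l$ is *$\eta$-exposed* if there is $g\in V_1$ such that, for each $j$,

$$g(x_j)=0,\qquad g\ge\eta_j\ \text{ on }Y_j\setminus\{x_j\}.$$

For a set $\mathcal X$ of tuples, $\mathcal X^{(j)}$ denotes its image under deletion of the $j$-th coordinate. A *$j$-fiber* is a fiber of this map.

THEOREM 2.4. *For every $\tau>0$ there is $C=C(l,n,\tau)$ with the following property. If $\dim V\le l(n+2)$, $\eta\in(0,1]^l$, and $\mathcal X$ is a set of $\eta$-exposed tuples, then*

$$\#\mathcal X\le C\sum_{j=1}^l\Gamma_j(\eta)\,\#\mathcal X^{(j)},\qquad\Gamma_j(\eta):=\eta_j^{-n/2}(\eta_1\cdots\eta_l)^{-\tau}.\tag{5}$$

COROLLARY 2.5. *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^k$, and let $0<\eta\le1$ and $\tau>0$. Say that $I\subset\{1,\dots,N\}$ has margin $\eta$ if some $1$-Lipschitz affine function vanishes at $v_i$ for $i\in I$ and is at least $\eta$ at $v_i$ for $i\notin I$. The number of $l$-subsets with margin $\eta$ is at most*

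$$C(k,l,\tau)\,\eta^{-n/2-\tau}N^{l-1}.$$

PROOF OF THEOREM 2.4. We split $\mathcal X$ into classes in which some margins can be enlarged, and then argue by induction on the margins.

Put $S=2^lD+1$ and $K=e^2(D+1)$. We use scales $1=\kappa_0>\kappa_1>\cdots>\kappa_S$ with $\kappa_{s+1}\le\kappa_s/(2K)$. They depend only on $l,n,\tau$ and will be fixed in Step 3.

*Step 1. The classes.* For $x\in\mathcal X$ and $J\subset[l]=\{1,\dots,l\}$, consider the admissible set

$$A_J(x)=\{g\in V_1:g(x_j)=0\text{ for all }j\in J\}.$$

For a given $x$, the ellipsoids of these $2^l$ sets have at most $2^lD$ semi-axes in all. Choose $s\in\{0,\dots,S-1\}$ such that none of their lengths lies in $(\kappa_{s+1},\kappa_s]$, and put

$$a(J)=a(A_J(x),\kappa_s)=a(A_J(x),\kappa_{s+1}).$$

If $a([l])=0$, give $x$ the label $(s,[l],*)$. Otherwise the inequality

$$a(J)+(n+2)\,\#J>D$$

holds for $J=[l]$ and fails for $J=\emptyset$. Choose $J$ minimal for inclusion among the sets that satisfy it. Then $J\ne\emptyset$. Since all the quantities are integers, minimality gives

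$$a(J\setminus\{j\})-a(J)\le n+1\qquad\text{for every }j\in J.\tag{6}$$

For each $s$, fix a maximal subset of $V_1$ with mutual $\Delta_{\kappa_{s+1}}$-distances at least $1$. Fix also a map $\zeta_s$ sending each point of $V_1$ to a point of this subset at distance at most $1$. Give $x$ the label $(s,J,\zeta_s(z_{A_J(x)}))$.

The labels $\omega$ divide $\mathcal X$ into classes $\mathcal X_\omega$.

*Step 2. The margins improve in each class.* Consider a class whose label begins with $(s,J)$, and put $\lambda=\kappa_{s+1}$. Let $Y_j'$ be the set of $j$-th coordinates of its members. We claim that if $g$ exposes a member $x$ of the class, then

$$g\le K\lambda\quad\text{on }Y'_j,\qquad j\in J.\tag{7}$$

If the label ends with $*$, then $|g|\le2D\lambda\le K\lambda$ by (3). Otherwise, let $x'$ be any member of the class, and let $z,z'$ be the centers of $A_J(x),A_J(x')$. We have $\Delta_\lambda(z,z')\le2$, and $z'(x'_j)=0$ for $j\in J$. Hence $z(x_j')\le e^2\lambda$. Since $g\in A_J(x)$, (3) gives (7).

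Restrict the functions of $V$ to $\bigcup_jY'_j$, and divide their values on $Y'_j$ by $K\lambda$ for each $j\in J$. This produces a space of dimension at most $D$. By (7), every member of the class is $\eta^\omega$-exposed for this space, where

$$\eta^\omega_j=\eta_j/(K\lambda)\quad(j\in J),\qquad\eta_j^\omega=\eta_j\quad(j\notin J).$$

As $K\lambda\le1/2$ and $J\ne\emptyset$, the product of the margins has at least doubled. Moreover,

$$\frac{\Gamma_j(\eta^\omega)}{\Gamma_j(\eta)}\le\begin{cases}(K\lambda)^{\tau+n/2},&j\in J,\\ (K\lambda)^\tau,&j\notin J.\end{cases}\tag{8}$$

*Step 3. A fiber meets few classes.* Fix $j$, a $j$-fiber and a pair $(s,J)$, and again put $\lambda=\kappa_{s+1}$. We count the labels beginning with $(s,J)$ that occur in the fiber.

If $j\notin J$, then $A_J(x)$ is constant on the fiber, and there is at most one such label.

If $j\in J$, then $A'=A_{J\setminus\{j\}}(x)$ is constant on the fiber. By (6), Lemma 2.2 b) applies to all the sets $A_J(x)$ concerned, with $\kappa=\kappa_s$. By Lemma 2.2 a), the map $\zeta_s$ takes a bounded number of values on each set of the resulting covering. Including the possible label ending with $*$, we find at most

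$$C_1\kappa_s^{-D}\lambda^{-n/2}\log(1/\lambda)$$

labels, where $C_1\ge1$ depends only on $l$ and $n$.

Together with (8), this shows that the sum of $\Gamma_j(\eta^\omega)/\Gamma_j(\eta)$ over all classes meeting the fiber is at most

$$\sum_{s=0}^{S-1}2^lC_1K^{\tau+n/2}\,\kappa_s^{-D}\kappa_{s+1}^\tau\log(1/\kappa_{s+1}).$$

Choose $\kappa_1,\dots,\kappa_S$ successively, so small that each term is at most $1/S$. Summing over the $j$-fibers gives

$$\sum_\omega\Gamma_j(\eta^\omega)\,\#\mathcal X_\omega^{(j)}\le\Gamma_j(\eta)\,\#\mathcal X^{(j)}.\tag{9}$$

*Step 4. Induction.* Put $M=1/(K\kappa_S)\ge2$ and $C=M^{n/2+l\tau}$. We prove (5) for all $Y,V,\mathcal X$ and all $\eta\in(0,M]^l$, by induction on the nonnegative integer $\lceil\log_2(M^l/(\eta_1\cdots\eta_l))\rceil$. We may assume $\mathcal X\ne\emptyset$.

Suppose first that some $\eta_j>1$, which covers the initial case. Then $Y_j$ is a singleton, so $\#\mathcal X=\#\mathcal X^{(j)}$. Since $C\Gamma_j(\eta)\ge1$, (5) holds.

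If all $\eta_j\le1$, each $\eta^\omega$ lies in $(0,M]^l$, and Step 2 allows us to apply the induction hypothesis to each class. Adding the resulting inequalities and using (9) gives (5). ∎

PROOF OF COROLLARY 2.5. Distribute the indices independently and uniformly among $Y_1,\dots,Y_l$. An $l$-subset has one element in each part with probability $l!/l^l$. So, for some partition, at least this proportion of the subsets with margin $\eta$ have one element in each part.

Let $V$ consist of the functions $i\mapsto g(v_i)$ with $g$ affine. Then $\dim V\le k+1\le D$. The affine functions in the statement take values in $[0,2]$ at the $v_i$, so the selected subsets are $(\eta/2,\dots,\eta/2)$-exposed. Apply Theorem 2.4 with $\tau/l$ in place of $\tau$. ∎

## 3. Upper bounds for the Prokhorov radius.

In this section $n\ge1$.

### 3.1. *A polynomial system*

Write a point of $\mathbb R^n$ as $\xi=(t,\xi')\in\mathbb R\times\mathbb R^{n-1}$, and set

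$$\Psi(\xi):=\big(t,t^2,\dots,t^{2l-1},\ \xi',t\xi',\dots,t^{l-1}\xi',\ t^{2l}+\|\xi'\|^2\big)\in\mathbb R^{l(n+1)}.$$

For $n=1$ this is the usual system of power moments. The next lemma extends the squared polynomials and Hermite interpolants that are classical in that case [15].

LEMMA 3.1. *Let $Z\subset\mathbb R^n$ be bounded, and let $\xi_1,\dots,\xi_l\in Z$ have distinct first coordinates $t_1,\dots,t_l$. There are $(1,\Psi)$-polynomials $G,H_1,\dots,H_l$ with the following properties.*

*1) The last component of $\Psi$ has coefficient $1$ in $G$ and $0$ in each $H_i$.*

*2) $G(\xi_j)=0$ for all $j$.*

*3) If $\xi=(t,\xi')\in Z$ and $t_j$ is nearest to $t$ among $t_1,\dots,t_l$, then*

$$\|\xi-\xi_j\|^2\le CG(\xi),\qquad|H_i(\xi)-\mathbf 1_{i=j}|\le CG(\xi).$$

*The constant $C$ and the coefficients are bounded in terms of $l,n,Z$ and a lower bound for the gaps between the $t_j$.*

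PROOF OF LEMMA 3.1. Let $L$ be the $\mathbb R^{n-1}$-valued polynomial of degree less than $l$ with $L(t_j)=\xi_j'$. Put

$$G(\xi)=\prod_{j=1}^l(t-t_j)^2+\|\xi'-L(t)\|^2.$$

Let $H_i$ be the polynomial in $t$ of degree less than $2l$ with $H_i(t_j)=\mathbf 1_{i=j}$ and $H_i'(t_j)=0$. Expanding the squares shows that these are $(1,\Psi)$-polynomials satisfying 1) and 2).

If $t_j$ is nearest to $t$, then $|t-t_i|\ge|t_i-t_j|/2$ for $i\ne j$, so $|t-t_j|^2\le CG(\xi)$. Now 3) follows from

$$\|\xi'-\xi_j'\|\le\|\xi'-L(t)\|+C|t-t_j|,\qquad|H_i(t)-\mathbf 1_{i=j}|\le C|t-t_j|^2.\qquad∎$$

REMARK. Apply a fixed small multiple of $\Psi$ to a grid of mesh $\sqrt\eta$ in $[0,1]^n$. This gives $N\asymp\eta^{-n/2}$ points of the unit ball. For small $\eta$, Lemma 3.1 shows that a fixed positive proportion of their $l$-subsets have margin $\eta/C$. Hence the exponent $n/2$ in Corollary 2.5 cannot be lowered.

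LEMMA 3.2. *Let $F:U\to\mathbb R^n$ and $h:U\to[0,\infty)$ be continuous, and put*

$$\Phi=\Psi\circ F+(0,\dots,0,h).$$

*Let $\sigma$ be as in (1). Assume that the $F(x_j)$ have distinct first coordinates, that $h(x_j)=0$, and that for some $\theta>0$ and $C>0$*

$$\|y-x_j\|^\theta\le C\big(\|F(y)-F(x_j)\|^2+h(y)\big)\qquad(y\in U,\ 1\le j\le l).\tag{10}$$

*Then $\pi_\epsilon=O(\epsilon^{1/(1+\theta)})$ and $w_{q,\epsilon}=O(\epsilon^{1/\max(q,\theta)})$.*

PROOF OF LEMMA 3.2. Apply Lemma 3.1 with $Z=F(U)$ and $\xi_j=F(x_j)$. The functions $g=G\circ F+h$ and $H_i\circ F$ are $(1,\Phi)$-polynomials. Partition $U$ into Borel sets $U_j$ on which $t_j$ is nearest to the first coordinate of $F$, and put $Ty=x_j$ for $y\in U_j$. Then

$$\|y-Ty\|^\theta\le Cg(y),\qquad|H_i\circ F-\mathbf 1_{U_i}|\le Cg.$$

Let $\mu\in\mathcal S(c,\epsilon)$. Since $\int g\,d\sigma=0$ and $\int H_i\circ F\,d\sigma=p_i$, we obtain

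$$\int\|y-Ty\|^\theta\,d\mu(y)\le C\epsilon,\qquad|\mu(U_i)-p_i|\le C\epsilon.$$

Let $\sigma'$ be the image of $\mu$ under $T$. By the first bound and Markov's inequality, $\pi(\mu,\sigma')\le\max(r,C\epsilon r^{-\theta})$ for every $r>0$. Take $r=\epsilon^{1/(1+\theta)}$. The first bound also gives $W_q(\mu,\sigma')\le C\epsilon^{1/\max(q,\theta)}$, by Jensen's inequality if $q\le\theta$ and by the boundedness of $U$ otherwise.

The second bound gives $\pi(\sigma',\sigma)\le C\epsilon$ and $W_q(\sigma',\sigma)\le C\epsilon^{1/q}$. The triangle inequality concludes. ∎

Thanks to the Hermite polynomials, the modulus of continuity of $F$ plays no role in these rates.

### 3.2. *Expanding maps*

We now look for maps $F$ satisfying

$$\|y-x\|^\beta\le C_\beta\|F(y)-F(x)\|\qquad\text{for every }\beta>m/n.\tag{11}$$

When $n>m$, this is one half of the inequality that defines a snowflake embedding [4]. We need it for all $y$, but only for most $x$. The first step is a Cantor construction of the kind used by Osgood [18] and Whitney [21]. In this subsection $|E|$ denotes the Lebesgue measure of $E$.

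LEMMA 3.3. *Let $0<\delta<1$. There are a compact set $E\subset(0,1)^m$ with $|E|\ge1-\delta$ and a continuous map $f:E\to(0,1)^n$ such that the level sets of the first coordinate of $f$ are null, and $f$ satisfies (11) for $x,y\in E$.*

*If $n\ge2$, then $f$ extends to a continuous map $[0,1]^m\to[0,1]^n$ which*

*1) vanishes on the boundary of the cube and has nowhere dense image,*

*2) is locally constant on an open subset of full measure of $(0,1)^m\setminus E$,*

*3) satisfies (11) for all $x\in E$ and $y\in[0,1]^m$.*

PROOF OF LEMMA 3.3. Put $\delta_i=\delta/(2mi^2)$. The cube of generation $0$ is $[0,1]^m$. Cut each cube of generation $i-1$ into $2^{mn}$ equal cubic cells, and shrink each cell about its center by the factor $1-\delta_i$. The resulting closed cubes are its children. Carry out the same construction in $[0,1]^n$, again with $2^{mn}$ cells. At generation $i$, the sides have order $2^{-ni}$ in the source and $2^{-mi}$ in the target.

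Match the children bijectively at each step, obtaining a correspondence $Q\mapsto Q^*$ between source and target cubes. Let $E$ be the set of points that lie in a source cube of every generation, and define $f$ by $f(E\cap Q)\subset Q^*$. Then $f$ is continuous and $|E|=\prod_i(1-\delta_i)^m\ge1-\delta$. A hyperplane $\{t=\text{const}\}$ meets at most a proportion $2^{-mi}$ of the target cubes of generation $i$. This proves the assertion on level sets.

Let $x\in E$ and $y\neq x$. Let $Q$ be the largest cube containing $x$ but not $y$, and let $i$ be its generation. Then $\|y-x\|\le C2^{-ni}$. The point $f(x)$ lies in a child of $Q^*$, so its distance from $\partial Q^*$ is at least $C^{-1}i^{-2}2^{-mi}$. Thus (11) holds as soon as

$$f(y)\notin\operatorname{int}Q^*.\tag{12}$$

This is clear for $y\in E$.

Suppose now that $n\ge2$, and let $v(Q)$ be the vertex of $Q^*$ with the smallest coordinates. For each child $Q'$ of a cube $Q$, join $v(Q)$ to $v(Q')$ by a polygonal path $\chi:[0,1]\to Q^*$ that avoids the interiors of all the children of $Q^*$. It suffices to follow edges of the cells and finish along a diagonal.

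The closed collar between $Q'$ and the boundary of its cell is a union of boundaries of concentric cubes. Parametrize their sides affinely by $s\in[0,1]$, from the outside inwards. On this collar set $f=\chi(\psi(s))$, where $\psi$ is the Cantor function.

These definitions agree on common boundaries and give $f(Q)\subset Q^*$ for every $Q$. Hence $f$ is continuous. It vanishes on the boundary of $[0,1]^m$, and 2) holds by the choice of $\psi$. In (12), the point $y$ belongs to the parent of $Q$, so $f(y)$ lies either in a sibling of $Q^*$ or on one of the paths chosen for that parent. This gives 3). Finally, the image is compact, and is the union of the nowhere dense set $f(E)$ and of countably many segments. By Baire's theorem it is nowhere dense. ∎

LEMMA 3.4. *If $n\ge\min(m,2)$, there is a continuous $F:[0,1]^m\to\mathbb R^n$ whose first coordinate has null level sets, and which satisfies (11) for almost every $x$ and all $y$, with constants depending on $x$.*

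PROOF OF LEMMA 3.4. If $m=n=1$, take the identity. Otherwise $n\ge2$, and we insert small copies of the map $f$ of Lemma 3.3, with $\delta=1/2$, into regions of constancy.

We construct continuous maps $F_i$ with nowhere dense image, increasing compact sets $E_i$, and open sets $O_i\subset(0,1)^m\setminus E_i$, such that:

- $|E_i|+|O_i|=1$, and $F_i$ is locally constant on $O_i$;
- $F_i$ satisfies (11) for $x\in E_i$ and all $y$.

Start with $F_0=0$, $E_0=\emptyset$ and $O_0=(0,1)^m$. Given $F_i$, take a closed cube $Q\subset O_i$, on which $F_i$ has a constant value $w$. By (11), $w\notin F_i(E_i)$. With the convention $\operatorname{dist}(w,\emptyset)=\infty$, put

$$\rho=2^{-i-1}\min\big(1,\operatorname{dist}(w,F_i(E_i))\big).$$

The open ball $B(w,\rho)$ contains a cube $R=w'+b[0,1]^n$ disjoint from the image of $F_i$. Join $w$ to $w'$ by a polygonal path in $B(w,\rho)\setminus\operatorname{int}R$.

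Let $Q'$ be the cube concentric with $Q$ and of half its side. On $Q'$, identified with $[0,1]^m$, set $F_{i+1}=w'+bf$. On the collar $Q\setminus Q'$, follow the path by means of the Cantor function, as before. Outside $Q$, set $F_{i+1}=F_i$. Let $E'$ be the copy of $E$ in $Q'$, and put $E_{i+1}=E_i\cup E'$. Let $O_{i+1}$ be the union of $O_i\setminus Q$ and of the new open sets of constancy in $Q$.

Only (11) needs checking. For $x\in E'$ and $y\in Q'$, it follows from Lemma 3.3. For $x\in E'$ and $y\notin Q'$, it holds because $F_{i+1}(E')$ is a compact subset of $\operatorname{int}R$, while $F_{i+1}(y)\notin\operatorname{int}R$. For $x\in E_i$, we have $F_{i+1}(x)=F_i(x)$, and the choice of $\rho$ gives

$$\|F_{i+1}(y)-F_{i+1}(x)\|\ge(1-2^{-i-1})\|F_i(y)-F_i(x)\|\qquad\text{for all }y.\tag{13}$$

The cubes are chosen in rounds. In each round, take finitely many disjoint closed cubes in the current open set that cover at least half of its measure, and treat them in turn. A round multiplies the measure of the open set by at most $1-2^{-m-2}$. Therefore $\bigcup_iE_i$ has full measure.

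The maps $F_i$ converge uniformly to a continuous map $F$, which equals $F_i$ on $E_i$. Since $\prod_i(1-2^{-i-1})>0$, (13) shows that $F$ satisfies (11) at every $x\in\bigcup_iE_i$. The level sets of its first coordinate are null on each copy of $E$, hence null. ∎

### 3.3. *Main theorem*

THEOREM 3.5. *Let $k\ge2l$, and let $n,\gamma$ be given by (2).*

*1) If $n\ge\min(m,2)$, there is a continuous $\Phi:U\to\mathbb R^k$ such that, for almost every configuration, all weights, all $q\geq1$ and all $\tau>0$,*

$$\pi_\epsilon=O(\epsilon^{\gamma-\tau}),\qquad w_{q,\epsilon}=O(\epsilon^{\gamma_q-\tau}).\tag{14}$$

*2) If $n=1<m$, then for every $\delta>0$ there is a continuous $\Phi:U\to\mathbb R^k$ for which the same holds on a set of configurations of measure at least $1-\delta$.*

REMARK. The exceptional set in 2) cannot always be taken null. Let $U=[0,1]^m$ with $m\ge2$, and let $l=1$, $k=2$. Suppose that almost every Dirac mass is determined by its moment. Then $\Phi$ maps a dense set, and hence all of $U$, into the boundary of the planar convex body $\operatorname{conv}\Phi(U)$. It therefore lifts to a continuous real function. Since the removal of a point does not disconnect $U$, such a function has at most two one-point fibers. This is a contradiction.

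PROOF OF THEOREM 3.5. We transfer the constructions of Section 3.2 to a cube containing $U$. It suffices to use $l(n+1)$ moments, since further components can only make $\mathcal S(c,\epsilon)$ smaller.

1) Take $F$ from Lemma 3.4, and $h=0$. For almost every configuration the $F(x_j)$ have distinct first coordinates, by Fubini's theorem, and (10) holds for every $\theta>2m/n$. Lemma 3.2 gives (14).

2) Take $E$ and $f$ from Lemma 3.3 with $P(U\setminus E)\le\delta/l$. Extend $f$ to a continuous map $F$ on the cube, and let $\varpi$ be its modulus of continuity. With $d(y)=\operatorname{dist}(y,E)$, set

$$h(y)=\varpi(d(y))^2+d(y)^{2m/n}.$$

Let $x\in E$ and $\beta>m/n$, and let $y'$ be a point of $E$ nearest to $y$. Then

$$\|y-x\|^{2\beta}\le C\big(d(y)^{2\beta}+\|F(y')-F(x)\|^2\big)\le C\big(h(y)+\|F(y)-F(x)\|^2\big).$$

Hence Lemma 3.2 applies, for every $\theta>2m/n$, to almost every configuration in $(E\cap U)^l$. ∎

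## 4. Lower bounds for the Prokhorov radius.

The following theorem holds at each scale, uniformly over all continuous systems bounded by $1$.

THEOREM 4.1. *Let $k\ge l$ and $\tau>0$. There is $C=C(U,k,l,\tau)$ with the following property. Let $\Phi:U\to\mathbb R^k$ be continuous with $\|\Phi\|\le1$, and let $0<r,\eta\le1$. Then there is a closed set $\mathcal G(r,\eta)\subset U^l$ with*

$$P^l(\mathcal G(r,\eta))\le Cr^m\eta^{-n/2-\tau}\tag{15}$$

*such that, for every $\sigma$ of the form (1) with $x\notin\mathcal G(r,\eta)$ and every $0<s\le\min_jp_j$, some $\mu\in\mathcal S(c,s\eta)$ satisfies*

$$\pi(\mu,\sigma)\ge\min(r,s),\qquad W_q(\mu,\sigma)\ge rs^{1/q}\quad(q\ge1).\tag{16}$$

With Theorem 3.5, this determines the optimal exponents.

COROLLARY 4.2. *Let $k\ge l$ and let $\Phi:U\to\mathbb R^k$ be continuous. For almost every configuration, all weights and all $q\ge1$,*

$$\limsup_{\epsilon\to0}\frac{\log\pi_\epsilon}{\log\epsilon}\le\frac n{n+2m},\qquad\limsup_{\epsilon\to0}\frac{\log w_{q,\epsilon}}{\log\epsilon}\le\min\Big(\frac1q,\frac n{2m}\Big).$$

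*For the systems of Theorem 3.5, both ratios converge to these bounds at almost every configuration covered by that theorem.*

Solving for $k$ gives the number of moments needed for a prescribed exponent.

COROLLARY 4.3. *Let $0<\gamma_0<1$. The least $k$ for which some continuous $\Phi:U\to\mathbb R^k$ satisfies $\pi_\epsilon\le\epsilon^{\gamma_0-o(1)}$ on a set of configurations of positive measure is*

$$k=l\Big(1+\Big\lceil\frac{2m\gamma_0}{1-\gamma_0}\Big\rceil\Big).$$

PROOF OF THEOREM 4.1. For $x\in U^l$, put

$$Z_x=\{y\in U:\|y-x_j\|>r\text{ for all }j\}.$$

Let $\mathcal G_0$ be the set of $x$ for which some $g=\alpha_0+\langle\alpha,\Phi\rangle$ with $\|\alpha\|\le1$ vanishes at all the $x_j$ and is at least $\eta$ on $Z_x$. The coefficients of such a $g$ are bounded, so $\mathcal G_0$ is closed by compactness. Let $\mathcal G(r,\eta)$ be the union of $\mathcal G_0$ and of the tuples having two entries at distance at most $r$.

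Balls of radius $r$ have $P$-measure at most $C_Ur^m$. The second part of this union therefore has measure at most $Cr^m$. To estimate $\mathcal G_0$, draw

$$N=l+\big\lfloor(2lC_Ur^m)^{-1}\big\rfloor$$

independent points $y_i$ with law $P$, and put $v_i=\Phi(y_i)$. Fix an $l$-subset $I$ and let $x=(y_i)_{i\in I}$. Conditionally on $x$, all the other points lie in $Z_x$ with probability at least $1/2$. If this happens and $x\in\mathcal G_0$, then $I$ has margin $\eta$. Taking expectations in Corollary 2.5 gives

$$\frac12\binom NlP^l(\mathcal G_0)\le C\eta^{-n/2-\tau}N^{l-1}.$$

Since $\binom Nl\ge(N/l)^l$ and $N\ge(2lC_Ur^m)^{-1}$, this proves (15).

Now let $x\notin\mathcal G(r,\eta)$. The set $Z_x$ is nonempty, for otherwise $g=0$ would put $x$ in $\mathcal G_0$. The distance between the convex hull of $\Phi(Z_x)$ and the affine hull of the $\Phi(x_j)$ is less than $\eta$, for otherwise the separation theorem would put $x$ in $\mathcal G_0$. Hence there are a finitely supported probability measure $\nu$ on $Z_x$ and real numbers $b_j$ with sum $1$ such that

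$$\Big\|\int\Phi\,d\nu-\sum_jb_j\Phi(x_j)\Big\|<\eta.$$

Put $A=\{x_j:b_j>0\}$ and $b=\sum_j\max(b_j,0)\ge1$, and define

$$\mu=\sigma+\frac sb\Big(\nu-\sum_jb_j\delta_{x_j}\Big).$$

Since $s\le\min_jp_j$, this is a probability measure, and it belongs to $\mathcal S(c,s\eta)$. Every atom of $\mu$ outside $A$ is at distance greater than $r$ from $A$. Consequently

$$\mu(A^r)=\mu(A)=\sigma(A)-s.$$

So the inequality $\sigma(A)\le\mu(A^t)+t$ fails for $t<\min(r,s)$. Also, every coupling of $\sigma$ and $\mu$ moves a mass at least $s$ over a distance at least $r$. This proves (16). ∎

PROOF OF COROLLARY 4.2. Multiplying $\Phi$ by a positive constant does not change the exponents, so we assume $\|\Phi\|\le1$. Fix $\theta>0$ with $n\theta<2m$, and then $\tau>0$ with $\theta(n/2+\tau)<m$. By (15), the measures of the sets $\mathcal G(r,r^\theta)$ are summable over $r=2^{-i}$, $i\ge1$. By the Borel–Cantelli lemma, almost every configuration lies in only finitely many of them.

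For such a configuration, take $s=r$ in Theorem 4.1. This gives $\pi_{r^{1+\theta}}\ge r$ for all small dyadic $r$. By monotonicity,

$$\pi_\epsilon\ge\tfrac12\epsilon^{1/(1+\theta)}\qquad\text{for all small }\epsilon.$$

Taking $s=\min_jp_j$ gives, in the same way, $w_{q,\epsilon}\ge C^{-1}\epsilon^{1/\theta}$. Moreover, for a fixed $y\in U$ outside the support of $\sigma$, the measure $(1-\frac\epsilon2)\sigma+\frac\epsilon2\delta_y$ belongs to $\mathcal S(c,\epsilon)$. Thus $w_{q,\epsilon}\ge C^{-1}\epsilon^{1/q}$.

Now let $\theta$ increase along a sequence to $2m/n$, or to infinity if $n=0$. This gives the two inequalities, and the last assertion follows from (14). ∎

PROOF OF COROLLARY 4.3. The inequality $n/(n+2m)\ge\gamma_0$ is equivalent to $n\ge\lceil2m\gamma_0/(1-\gamma_0)\rceil$. It is sufficient by Theorem 3.5 and necessary by Corollary 4.2. A system with fewer than $l$ components is covered by adding zero components. ∎

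EXAMPLES AND REMARKS. 1) The rate $O(\epsilon^{1/3})$ on a set of configurations of positive measure requires $l(m+1)$ moments, whatever the regularity of the continuous system. This number suffices, with no loss in the exponent. Indeed, Lemma 3.2 with $n=m$, $F$ the identity and $h=0$ shows that $\Psi$ has this rate whenever the atoms have distinct first coordinates. When $k\ge l(m+2)$ we have $\gamma>1/3$. By Theorem 4.1 of [7], a $C^2$ system cannot attain this exponent at a configuration with an interior atom.

2) Nearly linear stability in $W_1$, that is $w_{1,\epsilon}\le\epsilon^{1-o(1)}$ on a set of configurations of positive measure, is possible if and only if $k\ge l(2m+1)$.

3) The constant in (15) does not depend on $\Phi$, so adapting a normalized system to the noise level does not improve the exponent. Fix the weights and $\gamma'\in(\gamma,1)$, and take $r=\epsilon^{\gamma'}$, $\eta=\epsilon/r$ and $s=r$ in Theorem 4.1. The configurations with $\pi_\epsilon<\epsilon^{\gamma'}$ then lie in a set whose measure tends to $0$ with $\epsilon$, uniformly over all continuous $\Phi$ with $\|\Phi\|\le1$.

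4) Our results concern exponents at typical configurations. We do not determine the optimal factor $\epsilon^{o(1)}$, nor the best rate that holds uniformly as atoms approach one another.
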